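\documentclass[12pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSS}{\mathbb{S}}

\title{What Eigenvalues Can Certify about Semidefinite Relaxations of Nonconvex Quadratic Programs over a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Burer and Ye proposed to certify exactness of the Shor relaxation of a
quadratically constrained quadratic program from the eigenvalues of its
matrices alone. We determine the limits of this approach for feasible
problems with $m$ quadratic inequalities, one ball constraint, and a
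strictly feasible relaxation. First, for arbitrary spectra, we give a
closed-form condition that is necessary and sufficient for the
eigenvalues to guarantee exactness. Second, when the least eigenvalue of
each matrix other than that of the ball is simple, we find the best
possible eigenvalue-based bound on the minimum rank of an optimal
solution. It is the smaller of the Barvinok--Pataki bound and $1+h$,
where $h$ is an integer arising from Horn's problem on sums of symmetric
matrices. For rational spectra, $h$ is computable in polynomial time by
linear programming. The main step constructs, for every such list of
spectra, an instance attaining the bound. Finally, when the spectra are
drawn from a given set with a nonconstant member and $m$ is
unrestricted, we show that the worst-case rank is determined by the
signs of partial sums of eigenvalues.
\end{abstract}

\section{Introduction}

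This paper concerns {\em quadratically constrained quadratic programs\/}
(QCQPs) whose last constraint is a Euclidean ball:
\begin{align}
\min \ \ & x^T A_0 x + 2 a_0^T x \label{equ:qcqp} \\
\st \ \ & x^T A_i x + 2 a_i^T x \le b_i \quad \forall \ i = 1, \ldots, m+1. \nonumber
\end{align}
Here $x \in \RR^n$, the matrices $A_0,\ldots,A_m$ belong to the space
$\SSS^n$ of real symmetric matrices, and $A_{m+1} := I$. Writing
$M \bullet N := \tr(MN)$, the Shor relaxation \cite{Shor} of
(\ref{equ:qcqp}) is the semidefinite program (SDP)
\begin{align}
\min \ \ & A_0 \bullet X + 2 a_0^T x \label{equ:sdp} \\
\st \ \ & A_i \bullet X + 2 a_i^T x \le b_i \quad \forall \ i = 1, \ldots, m+1 \nonumber \\
& Y(x,X) := \begin{pmatrix} 1 & x^T \\ x & X \end{pmatrix} \succeq 0. \nonumber
\end{align}
We write $r^*$ for the minimum of $\rank Y(x,X)$ over the optimal set of
(\ref{equ:sdp}). The two problems have the same value exactly when
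$r^*=1$, and the relaxation is then called {\em exact}.

\subsection{Rank bounds}

The bound of Barvinok \cite{Barvinok} and Pataki \cite{Pataki} uses only
the number of constraints. For (\ref{equ:sdp}) it reads
$r^*(r^*+1)/2 \le m+2$, that is,
\begin{equation} \label{equ:bp}
r^* \le 1 + \nu, \qquad
\nu := \max\{ p \in \mathbb{Z}_{\ge 0} : p(p+3)/2 \le m+1 \}.
\end{equation}
Better bounds require information about the data. Sparsity and sign
patterns are exploited in \cite{LV,SL,AFKY,KKA}. Beck \cite{Beck} and
Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} prove exactness when, in a
common basis, each matrix consists of sufficiently many identical
diagonal blocks. A general geometric framework for exactness is given in
\cite{WKgeo}. For trust-region problems with side constraints, Beck and
Eldar \cite{BE}, Jeyakumar and Li \cite{JL}, and Ho-Nguyen and
K{\i}l{\i}n\c{c}-Karzan \cite{HK} give conditions on the least
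eigenspace of the objective. Most of these results depend on how the
quadratic functions are positioned relative to one another.

Burer and Ye \cite[Section 3]{BY} suggested a test that ignores relative
position altogether. They enclose the feasible set in a ball,
diagonalize each matrix separately, and solve linear programs (LPs)
whose data are the eigenvalues. They also apply this idea to QCQPs with
Gaussian eigenvalues.\footnote{Section and theorem numbers for \cite{BY}
refer to the arXiv version dated November 7, 2018. The journal version
was followed by a correction \cite{BYcorr}. Our proofs do not rely on
the theorems of either version.} Such a test applies to matrices with no
common structure, and its conclusion survives any rotation or
translation of the individual constraints. We ask for the strongest
conclusion that any test of this kind can reach.

\subsection{Rank bounds from eigenvalues}

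Fix a list $\Lambda = (\lambda^0,\ldots,\lambda^m)$ of spectra for
$A_0,\ldots,A_m$. Let $R(\Lambda)$ be the largest value of $r^*$ over
all eigenvectors, linear terms, and right-hand sides that satisfy the
feasibility assumptions of Section \ref{sec:setup}. Thus $R(\Lambda)$ is
the best rank bound that depends only on the eigenvalues. Let $\mu_i$ be
the multiplicity of the least eigenvalue in $\lambda^i$.

In Section \ref{sec:upper}, we define an integer $h$, the largest
multiplicity that a negative least eigenvalue can have in a nonnegative
combination of matrices with the given spectra. We show that
$r^* \le 1+h$ and that $h$ can be computed by LPs of polynomial size,
using the solution of Horn's problem by Klyachko, Knutson, and Tao.

In Section \ref{sec:exact}, we settle the question of exactness for all
spectra. We prove that $R(\Lambda)=1$ if and only if either all the
eigenvalues are nonnegative or
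\[
\sum_{i=0}^m (n - \mu_i) \le n-m-1.
\]
Sufficiency follows the lines of \cite{BE,JL}. The new point is that
every other list of spectra has an inexact instance, which can even be
taken diagonal.

Section \ref{sec:lower} contains our main result: if $\mu_i=1$ for all
$i=0,\ldots,m$, then
\begin{equation} \label{equ:main}
R(\Lambda) = 1 + \min\{h,\nu\}.
\end{equation}
The hypothesis holds on an open set of lists of full measure. Sharpness
of a rank bound is usually shown by exhibiting one convenient family of
data. To prove (\ref{equ:main}), we must instead build an extremal
instance from whatever spectra are given, with no constraint to spare.
The key is a Carath\'eodory-type lemma for Horn's problem: a negative
least eigenvalue of multiplicity at least $p$, if attainable at all, is
attainable using at most $p$ of the matrices. We also find the
worst-case rank when the spectra come from a fixed set with a
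nonconstant member and $m$ is unrestricted. That result needs no
simplicity hypothesis.

In Section \ref{sec:random}, we take the constraint eigenvalues to be
Gaussian and $\mu_0=1$. With high probability, the eigenvalues then
permit no improvement on the smaller of (\ref{equ:bp}) and the trivial
bound $n+1$. We know of no earlier determination of the worst-case rank
for prescribed spectra.

\subsection{Assumptions and basic setup} \label{sec:setup}

A {\em spectrum\/} is a vector $\lambda \in \RR^n$ with
$\lambda_1 \le \cdots \le \lambda_n$. A {\em realization\/} of $\Lambda$
is a tuple $(A_0,\ldots,A_m)$ in which $A_i \in \SSS^n$ has spectrum
$\lambda^i$. We call $\Lambda$ {\em convex\/} if $\lambda^i_1 \ge 0$ for
all $i$. An {\em instance\/} of $\Lambda$ is a problem (\ref{equ:qcqp})
whose matrices form a realization and which satisfies the following two
assumptions, also made in \cite{BY}.

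\begin{assumption} \label{ass:feas}
Problem (\ref{equ:qcqp}) has a feasible point.
\end{assumption}

\begin{assumption} \label{ass:int}
Some $(x,X)$ with $Y(x,X) \succ 0$ satisfies all inequalities of
(\ref{equ:sdp}) strictly.
\end{assumption}

\noindent The ball makes both feasible sets compact. Its center is
arbitrary, but a translation moves it to the origin without changing
spectra or ranks. Assumption \ref{ass:int} gives strong duality with
dual attainment. Hence there are multipliers $y_1,\ldots,y_{m+1} \ge 0$
and a positive semidefinite dual slack matrix, with lower right block
$S := A_0 + \sum_{i=1}^{m+1} y_i A_i$, whose product with every optimal
$Y$ is zero. In particular,
\begin{equation} \label{equ:compl}
S \succeq 0, \qquad \rank Y \le 1 + \dim \ker S \quad \text{for every optimal } Y.
\end{equation}

We abbreviate $q_i(x) := x^T A_i x + 2a_i^T x$ and
$L_i(x,X) := A_i \bullet X + 2 a_i^T x$. The {\em compression\/} of a
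symmetric matrix to a subspace is the matrix of its quadratic form in an
orthonormal basis of that subspace. We use the conic form of
B\'ar\'any's colorful Carath\'eodory theorem twice.

\begin{lemma}[\cite{Barany}] \label{lem:barany}
Let $F_1,\ldots,F_D$ be finite subsets of $\RR^D$, and suppose $v$ is a
nonnegative combination of the elements of $F_i$ for each $i$. Then $v$
is a nonnegative combination of some $v_1 \in F_1, \ldots, v_D \in F_D$.
\end{lemma}

\section{An Upper Bound for All Spectra} \label{sec:upper}

Define the {\em Horn number\/} of $\Lambda$ by
\[
h := \max \Big\{ \dim \ker N \ : \ N = I + \sum_{i=0}^m y_i A_i \succeq 0, \ \
y \ge 0, \ \ (A_i) \text{ a realization of } \Lambda \Big\}.
\]
After scaling $y$, this agrees with the description in the Introduction.
Note that $0 \le h \le n$, and that $h=0$ if and only if $\Lambda$ is
convex. The next proof uses the device of perturbing the objective, as
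in \cite{BY}.

\begin{proposition} \label{pro:upper}
For every $\Lambda$, it holds that $R(\Lambda) \le 1 + \min\{h,\nu\}$.
\end{proposition}

\begin{proof}
By (\ref{equ:bp}), it suffices to show $r^* \le 1+h$. Replace $A_0$ by
$A_0 + \epsilon I$ with $\epsilon > 0$. The matrix in (\ref{equ:compl})
becomes
\[
S = (\epsilon + y_{m+1}) I + A_0 + \sum_{i=1}^m y_i A_i .
\]
Dividing by $\epsilon + y_{m+1} > 0$ shows that $\dim \ker S \le h$. So
the perturbed SDP has an optimal solution of rank at most $1+h$. The
feasible set is compact and independent of $\epsilon$. Any limit point
of these solutions as $\epsilon \to 0$ is therefore optimal for
(\ref{equ:sdp}), and it has rank at most $1+h$.
\end{proof}

The bound $r^* \le 1+h$ also applies to a QCQP without a ball constraint
whose relaxation is bounded and strictly feasible, since a large ball
can be added without changing the relaxation.

\subsection{Computing the Horn number}

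Horn's problem \cite{Horn} asks which spectra $\alpha,\beta,\gamma$
belong to Hermitian matrices $A$, $B$, and $A+B$. By the work of
Klyachko \cite{Klyachko} and Knutson and Tao \cite{KT,KT2}, these are
exactly the triples that admit a {\em hive}; see also \cite{Buch}. For
our nondecreasing ordering, a hive is a real array $(H_{j,k})$, indexed
by $j,k \ge 0$ with $j+k \le n$, that has boundary values
\[
H_{j,0} = \sum_{l \le j} \alpha_l, \qquad
H_{n-j,j} = \sum_{l \le n} \alpha_l + \sum_{l \le j} \beta_l, \qquad
H_{0,j} = \sum_{l \le j} \gamma_l \qquad (0 \le j \le n)
\]
and satisfies, whenever $j+k \le n-2$,
\begin{align*}
H_{j+1,k} + H_{j,k+1} &\le H_{j,k} + H_{j+1,k+1}, \\
H_{j+1,k} + H_{j+1,k+1} &\le H_{j,k+1} + H_{j+2,k}, \\
H_{j,k+1} + H_{j+1,k+1} &\le H_{j+1,k} + H_{j,k+2}.
\end{align*}
Real symmetric matrices produce the same triples as Hermitian ones
\cite[Theorem 3]{Fulton}.

For $1 \le p \le n$, consider the following system in the variables
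$y$, $\gamma^0,\ldots,\gamma^m$, and $H^1,\ldots,H^m$:
\begin{align}
& y \ge 0, \quad \gamma^0 = y_0 \lambda^0, \quad
  \gamma^m_1 = \cdots = \gamma^m_p = -1 \label{equ:lp} \\
& \gamma^i_1 \le \cdots \le \gamma^i_n \quad \forall \ i=1,\ldots,m \nonumber \\
& H^i \text{ is a hive for } (\gamma^{i-1}, y_i \lambda^i, \gamma^i)
  \quad \forall \ i = 1,\ldots,m. \nonumber
\end{align}
This system is linear, with $O((m+1)n^2)$ variables and constraints.

\begin{theorem} \label{the:lp}
System (\ref{equ:lp}) is feasible if and only if $h \ge p$. Hence $h$
can be computed in polynomial time when $\Lambda$ is rational.
\end{theorem}

\begin{proof}
If $h \ge p$, take $y$ and a realization attaining $h$, and let
$\gamma^i$ be the spectrum of $\sum_{l \le i} y_l A_l$. The required
hives exist by the results just quoted.

Conversely, take a solution of (\ref{equ:lp}) and set
$A_0 := \Diag(\lambda^0)$. Suppose $A_0,\ldots,A_{i-1}$ have been chosen
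so that $\sum_{l<i} y_l A_l$ has spectrum $\gamma^{i-1}$. The hive $H^i$
provides real symmetric $A,B$ such that $A$, $B$, $A+B$ have spectra
$\gamma^{i-1}$, $y_i\lambda^i$, $\gamma^i$. After a common orthogonal
conjugation, $A = \sum_{l<i} y_l A_l$. Write $B = y_i A_i$ with $A_i$ of
spectrum $\lambda^i$, and continue. At the end, $I + \sum_i y_i A_i$ is
positive semidefinite with nullity at least $p$. Testing $p=1,\ldots,n$
determines $h$.
\end{proof}

\subsection{Partial sums of eigenvalues}

Often no LP is needed. For a spectrum $\lambda$, let $\kappa(\lambda)$
be the largest $p$ with $\lambda_1 + \cdots + \lambda_p < 0$, and set
$\kappa(\lambda) := 0$ if there is none. The average of the first $p$
entries is nondecreasing in $p$, so their sum is negative for every
$1 \le p \le \kappa(\lambda)$.

\begin{proposition} \label{pro:kappa}
It holds that $h \le \max_i \kappa(\lambda^i)$. If at least $p$ indices
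$i$ satisfy $\kappa(\lambda^i) \ge p$, then $h \ge p$.
\end{proposition}

\begin{proof}
Suppose $h \ge 1$, and let $P$ be the orthogonal projector onto the
kernel of a matrix $N$ attaining $h$. Then
$\sum_i y_i A_i \bullet P = -h$, so $A_i \bullet P < 0$ for some $i$. Ky
Fan's inequality \cite{Fan} states that
$A_i \bullet P \ge \lambda^i_1 + \cdots + \lambda^i_h$. Thus
$\kappa(\lambda^i) \ge h$.

For the second claim, choose $p$ such indices, and for each let
$F_i \subset \RR^p$ be the set of permutations of
$(\lambda^i_1,\ldots,\lambda^i_p)$. The sum of the elements of $F_i$ is
a positive multiple of $v := (-1,\ldots,-1)$. Lemma \ref{lem:barany}
gives $v = \sum_i y_i v_i$ with $v_i \in F_i$ and $y_i \ge 0$. Set
$A_i := \Diag(v_i, \lambda^i_{p+1},\ldots,\lambda^i_n)$, and give the
other indices weight zero. The first $p$ diagonal entries of
$\sum_i y_i A_i$ equal $-1$, and the remaining ones are no smaller.
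\end{proof}

In particular, if the $p$ smallest eigenvalues of each $A_i$ have a
nonnegative sum, then $r^* \le p$ for any number of constraints. The
case $p=1$ is the familiar exactness of the relaxation for convex QCQPs.

\section{Spectra That Guarantee Exactness} \label{sec:exact}

All of our lower bounds rest on the following lemma, which turns a
singular positive combination of the matrices into an instance.

\begin{lemma} \label{lem:instance}
Let $(A_0,\ldots,A_m)$ be a realization, and suppose that
$S := \sum_{i=0}^{m+1} y_i A_i \succeq 0$ with every $y_i > 0$. Let
$U := \ker S$ have dimension $k \ge 1$. Let $B_i$ be the compression of
$A_i$ to $U$, and let $\ell$ be the dimension of the span of
$B_0,\ldots,B_{m+1}$. If $\ell + k \le m+1$, then there is an instance
with these matrices and $r^* \ge 2$. If moreover $\ell = k(k+1)/2$, then
its relaxation has a unique optimal solution, of rank $k+1$.
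\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $U$ is spanned by
$e_1,\ldots,e_k$. Index $\RR^{m+2}$ by $0,\ldots,m+1$. Since
$\sum_i y_i B_i = 0$, the space
\[
{\cal B} := \{ (B_i \bullet W)_{i=0}^{m+1} : W \in \SSS^k \}
\]
is an $\ell$-dimensional subspace of the $(m+1)$-dimensional space
$y^\perp$. The vectors $g \in y^\perp$ with $g_1,\ldots,g_{m+1} < 0$
form a nonempty open subset of $y^\perp$, so we may choose one outside
${\cal B}$. Because $\ell + k \le m+1$, this $g$ is the first column of
an $(m+2) \times k$ matrix $G$ whose columns lie in $y^\perp$ and are
linearly independent modulo ${\cal B}$.

For $i=0,\ldots,m+1$, let $a_i$ be row $i$ of $G$ padded with zeros, and
let $b_i := \tr B_i$. Multiplying the first column of $G$ by a large
positive number, we may assume that
$q_i(e_1) = [A_i]_{11} + 2g_i < b_i$ for all $i \ge 1$. Then $e_1$
verifies Assumption \ref{ass:feas}, and $(e_1, e_1e_1^T + \epsilon I)$
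verifies Assumption \ref{ass:int} for small $\epsilon > 0$.

We have $\sum_i y_i a_i = 0$ and $\sum_i y_i b_i = 0$. Hence every
feasible $(x,X)$ satisfies
\[
y_0 \big( L_0(x,X) - b_0 \big)
= S \bullet X + \sum_{i=1}^{m+1} y_i \big( b_i - L_i(x,X) \big) \ge 0.
\]
The point with $x=0$ and $X$ the orthogonal projector onto $U$ is
feasible and gives equality. So every optimal $(x,X)$ has
$S \bullet X = 0$ and $L_i(x,X) = b_i$ for all $i$. As $X \succeq xx^T$,
both $X$ and $x$ are supported on $U$. Their restrictions $X_U$ and
$x_U$ satisfy
\[
\big( B_i \bullet (X_U - I) \big)_{i=0}^{m+1} + 2 G x_U = 0.
\]
The choice of $G$ forces $x_U = 0$, and then $B_i \bullet (X_U - I) = 0$
for all $i$. Taking $i = m+1$ gives $\tr X = k$, so
$\rank Y(x,X) \ge 2$. If the $B_i$ span $\SSS^k$, then $X_U = I$.
\end{proof}

Define
\[
d := n - \sum_{i=0}^m (n-\mu_i).
\]
In every realization, the least eigenspaces of $A_0,\ldots,A_m$ meet in
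a subspace of dimension at least $d$.

\begin{theorem} \label{the:exact}
For every $\Lambda$, it holds that $R(\Lambda) = 1$ if and only if
$\Lambda$ is convex or $d \ge m+1$. Otherwise there is an inexact
instance in which all matrices are diagonal. Moreover,
$R(\Lambda) \le 2$ whenever $d \ge 1$.
\end{theorem}

\begin{proof}
The convex case follows from Proposition \ref{pro:upper}. Put
$\alpha_i := \lambda^i_1$ for $i \le m$ and $\alpha_{m+1} := 1$.

Suppose $d \ge 1$. Take any instance, and let $W$ be the intersection of
the least eigenspaces. Let $(x,X)$ be optimal for (\ref{equ:sdp}), and
set $\tau := \tr(X - xx^T)$. If $\tau = 0$, the solution has rank one, so
assume $\tau > 0$. For every $i$,
\[
L_i(x,X) = q_i(x) + A_i \bullet (X - xx^T) \ge q_i(x) + \alpha_i \tau.
\]
Thus $(x, xx^T + \tau ww^T)$ is optimal for any unit vector $w \in W$,
and $r^* \le 2$.

Now suppose $d \ge m+1$, and consider the linear functionals
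\[
f_i(s,w) := \alpha_i s + 2 (A_i x + a_i)^T w
\]
on $\RR \times W$, a space of dimension at least $m+2$. Some nonzero
$(s,w)$ is annihilated by $f_1,\ldots,f_{m+1}$. After a change of sign,
also $f_0(s,w) \le 0$. Since $f_{m+1}(s,0) = s$, we have $w \ne 0$.
Hence some $\theta > 0$ solves $\theta^2 \|w\|^2 = \tau + \theta s$. For
every $i$,
\[
q_i(x + \theta w) = q_i(x) + \alpha_i \tau + \theta f_i(s,w) \le L_i(x,X).
\]
So $x + \theta w$ is feasible for (\ref{equ:qcqp}) and attains the value
of (\ref{equ:sdp}).

Finally, suppose $\Lambda$ is not convex and $d \le m$. Then $m \ge 1$,
because $m=0$ would give $d = \mu_0 \ge 1$. Let
$k := \max\{1,d\} \le m$. Each number $n-\mu_i$ is at most $n-k$, and
their sum is at least $n-k$. So there are sets
$J_i \subseteq \{k+1,\ldots,n\}$ of size $n - \mu_i$ whose union is
$\{k+1,\ldots,n\}$. Let $A_i$ be diagonal, with $\alpha_i$ in the
positions outside $J_i$ and its other eigenvalues in $J_i$. Some
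$\alpha_i$ is negative, so we may choose $y_0,\ldots,y_m > 0$ with
$\sum_{i \le m} y_i \alpha_i = -1$. With $y_{m+1} := 1$,
\[
\sum_{i=0}^{m+1} y_i A_i = \sum_{i=0}^m y_i (A_i - \alpha_i I) \succeq 0,
\]
and the kernel is spanned by $e_1,\ldots,e_k$. All compressions to this
kernel are multiples of $I$. Lemma \ref{lem:instance} applies with
$\ell=1$.
\end{proof}

When $A_1 = \cdots = A_m = 0$, the condition $d \ge m+1$ becomes
$\mu_0 \ge m+1$. This is the dimension condition of \cite{JL} for $m$
linear constraints with unspecified normals. At the other extreme, if
$m \ge 1$ and even one $\mu_i$ equals 1, then $d \le 1$, and convexity
is the only spectral guarantee of exactness.

It is instructive to compare this with \cite[Theorem 2]{BY}. The systems
there take $A_0$ diagonal and include the conditions
$A_0 \bullet X = -1$ and $\tr X + \sum_i \tr Y_i \le 0$. The variables
$X,Y_i$ are diagonal, and all but one of their entries are nonnegative.
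Feasibility is required for every choice of the free entry. For
$m \ge 1$, this requirement is never met. Indeed, freeing an entry of
$Y_1$ forces $\lambda^0_1 < 0$. Freeing an entry of $X$ that corresponds
to $\lambda^0_1$ then gives
\[
A_0 \bullet X = (A_0 - \lambda^0_1 I) \bullet X + \lambda^0_1 \tr X \ge 0.
\]
A perturbed form of the test does recover the convex case, as shown in
\cite{BY}. Theorem \ref{the:exact} identifies all the further cases that
any modification could reach for (\ref{equ:qcqp}).

\section{Matching Lower Bounds} \label{sec:lower}

To obtain rank $p+1$ from Lemma \ref{lem:instance}, we need a
$p$-dimensional kernel on which the compressions span $\SSS^p$. The
condition $p \le \nu$ guarantees only $p + p(p+1)/2$ matrices besides
that of the ball. We will use at most $p$ of them to create a kernel,
and the rest to cut it down to dimension $p$ and to span $\SSS^p$.

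\subsection{Creating the kernel with few matrices}

The first lemma rests on a derivative computation that is classical in
the study of Horn's problem; see \cite{Horn,Fulton}.

\begin{lemma} \label{lem:local}
Let $M_i$, $i \in J$, be finitely many symmetric operators on a
Euclidean space $V$ with no common invariant subspace other than $0$ and
$V$. Let $y \in \RR^J$ be positive. Suppose $y'$ is sufficiently close
to $y$, and $T$ is a symmetric operator sufficiently close to
$\sum_i y_i M_i$ with $\tr T = \sum_i y_i' \tr M_i$. Then there are
orthogonal $Q_i$ such that $\sum_i y_i' Q_i M_i Q_i^T = T$.
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection onto the traceless symmetric
operators. For skew-symmetric $\Omega_i$, define
\[
\Phi(y', \Omega) := \Big( y', \ \pi \Big( \sum_i y_i' e^{\Omega_i} M_i e^{-\Omega_i} \Big) \Big).
\]
At $(y,0)$, the derivative of the second component with respect to
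$\Omega$ is $\Omega \mapsto \sum_i y_i (\Omega_i M_i - M_i \Omega_i)$.
Suppose a traceless symmetric $Z$ is orthogonal to its range. Then
$\tr(\Omega_i (M_i Z - Z M_i)) = 0$ for every $i$ and every
skew-symmetric $\Omega_i$. Since $M_i Z - Z M_i$ is itself
skew-symmetric, it vanishes. The eigenspaces of $Z$ are therefore common
invariant subspaces. So $Z$ is a multiple of $I$, and hence zero.

It follows that the derivative of $\Phi$ at $(y,0)$ is surjective, and
the image of $\Phi$ contains a neighborhood of $\Phi(y,0)$. This matches
the traceless part of $T$. The trace matches by hypothesis.
\end{proof}

\begin{lemma} \label{lem:core}
Let $1 \le p \le h$. There are a realization and a vector $y \ge 0$ with
at most $p$ nonzero entries such that $I + \sum_{i=0}^m y_i A_i$ is
positive semidefinite with nullity at least $p$.
\end{lemma}

\begin{proof}
Let ${\cal Y}$ be the set of $y \ge 0$ for which some realization makes
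$I + \sum_i y_i A_i$ positive semidefinite with nullity at least $p$. It
is nonempty, and it is closed because the set of realizations is
compact. Let $J$ be minimal under inclusion among the supports of its
members. Suppose for contradiction that $|J| \ge p+1$.

Among the members of ${\cal Y}$ supported within $J$, let $y$ minimize
\[
\phi(y) := \sum_{i \in J} \sqrt{y_i}.
\]
A minimizer exists because $\phi$ has bounded sublevel sets. By the
minimality of $J$, we have $y_i > 0$ for all $i \in J$. From now on,
regard $y$ as a vector in $\RR^J$. Fix a corresponding realization, and
put $N := I + \sum_{i \in J} y_i A_i$.

Decompose $\RR^n$ into an orthogonal sum of minimal nonzero subspaces
$V_j$ invariant under all $A_i$, $i \in J$. Let $N_j$ be the restriction
of $N$ to $V_j$. Let $u_j \in \RR^J$ list the traces of the $A_i$ on
$V_j$, so that
\[
\tr N_j = \dim V_j + u_j^T y.
\]
Call the block $j$ {\em null\/} if $N_j = 0$, and define the polyhedral
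cone
\[
{\cal K} := \{ w \in \RR^J : u_j^T w \ge 0 \text{ for every null block } j \}.
\]
Every null block has $u_j^T y = -\dim V_j$, so $-y \in {\cal K}$.

For $w \in {\cal K}$ and small $\epsilon > 0$, set
\[
N_j' := \frac{\epsilon \, u_j^T w}{\dim V_j} \, I \quad \text{if $j$ is null}, \qquad
N_j' := \Big( 1 + \frac{\epsilon \, u_j^T w}{\tr N_j} \Big) N_j \quad \text{otherwise}.
\]
Each $N_j'$ is positive semidefinite, tends to $N_j$ as
$\epsilon \to 0$, and has trace $\dim V_j + u_j^T (y + \epsilon w)$.
Apply Lemma \ref{lem:local} on each $V_j$ with $T = N_j' - I$. This
yields a new realization $(A_i')$ such that
\[
I + \sum_{i \in J} (y_i + \epsilon w_i) A_i' = \bigoplus_j N_j'.
\]
The only blocks that lose nullity are the null blocks with
$u_j^T w > 0$. Consequently $y + \epsilon w \in {\cal Y}$ for small
$\epsilon > 0$, provided that $u_j^T w = 0$ holds either for all null
blocks or for at least $p$ of them.

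Suppose first that the vectors $u_j$ of the null blocks do not span
$\RR^J$; this includes the case of no null blocks. Take $w \ne 0$
orthogonal to all of them. Both $y + \epsilon w$ and $y - \epsilon w$
lie in ${\cal Y}$. By strict concavity, $\phi$ is smaller than $\phi(y)$
at one of these points, a contradiction.

Otherwise ${\cal K}$ is pointed, and $-y$ is a sum of vectors on its
extreme rays. Since $\nabla \phi(y)^T (-y) < 0$, one such vector $w$ has
$\nabla \phi(y)^T w < 0$. At least $|J| - 1 \ge p$ of the inequalities
defining ${\cal K}$ are tight on an extreme ray. So
$y + \epsilon w \in {\cal Y}$ and $\phi(y + \epsilon w) < \phi(y)$ for
small $\epsilon > 0$, again a contradiction.
\end{proof}

The number $p$ in Lemma \ref{lem:core} cannot be lowered. If all spectra
equal $(-1,0,\ldots,0)$ and $p \le \min\{n,m+1\}$, then $h \ge p$, but a
combination of fewer than $p$ matrices has rank below $p$.

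\subsection{Spanning the kernel and the main theorem}

\begin{lemma} \label{lem:span}
Let $p \ge 2$ and $t := p(p+1)/2$. Let $\beta^1,\ldots,\beta^s \in \RR^p$
be spectra, at least $t$ of which are nonconstant. Then there are
$B_i \in \SSS^p$ with spectra $\beta^i$ and weights $z_i > 0$ such that
$\sum_i z_i B_i$ is a multiple of $I$ and the matrices
$I, B_1,\ldots,B_s$ span $\SSS^p$.
\end{lemma}

\begin{proof}
Subtracting multiples of $I$, we may assume that each $\beta^i$ sums to
zero. Order the spectra so that $\beta^1,\ldots,\beta^t$ are nonzero.
Let $E \subset \SSS^p$ be the space of traceless matrices, of dimension
$t-1$, and let ${\cal O}_i \subset E$ be the set of matrices with
spectrum $\beta^i$.

Let $i \le t$, and let $Z \in E$ be nonzero with spectrum $\zeta$. If
$B \in {\cal O}_i$ shares an ordered eigenbasis with $Z$, then
\begin{equation} \label{equ:cheb}
Z \bullet B = \sum_j \zeta_j \beta^i_j
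= \frac1p \sum_{j<k} (\zeta_k - \zeta_j)(\beta^i_k - \beta^i_j) > 0.
\end{equation}
Hence ${\cal O}_i$ lies in no closed half-space bounded by a hyperplane
through the origin, and the convex cone it generates is $E$. Some finite
set $F_i \subset {\cal O}_i$ therefore generates $E$ as a cone.

The set ${\cal O}_t$ is the image of the connected group $SO(p)$ under
the analytic map $Q \mapsto Q \Diag(\beta^t) Q^T$. By (\ref{equ:cheb}),
no nonzero linear functional on $E$ vanishes on it. So it is not covered
by finitely many proper subspaces. Choose $B_t \in {\cal O}_t$ outside
every proper subspace of $E$ spanned by elements of
$F_1 \cup \cdots \cup F_{t-1}$. Lemma \ref{lem:barany} gives
$B_i \in F_i$ and $c_i \ge 0$ with
\[
c_1 B_1 + \cdots + c_{t-1} B_{t-1} + B_t = 0.
\]
By the choice of $B_t$, all $c_i$ are positive and $B_1,\ldots,B_{t-1}$
form a basis of $E$.

For $i > t$, take any $B_i \in {\cal O}_i$ and set $z_i := 1$. Expand
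$-\sum_{i>t} B_i$ in this basis. Adding a large multiple of the
displayed relation makes the coefficients of $B_1,\ldots,B_t$ positive.
\end{proof}

\begin{proposition} \label{pro:lower}
Let $2 \le p \le h$, and suppose that at least $p(p+3)/2$ of the indices
$0,\ldots,m$ satisfy $\mu_i < p$. Then $\Lambda$ has an instance whose
relaxation has a unique optimal solution, of rank $p+1$.
\end{proposition}

\begin{proof}
Let $t := p(p+1)/2$. Lemma \ref{lem:core} provides a set $J$ of at most
$p$ indices, with matrices $A_i$ and weights $y_i > 0$ for $i \in J$,
such that
\[
N := I + \sum_{i \in J} y_i A_i \succeq 0, \qquad \dim \ker N \ge p.
\]
After an orthogonal change of coordinates, $\ker N$ contains the span
$U$ of $e_1,\ldots,e_p$.

At least $t$ indices outside $J$ have $\mu_i < p$, which means that
$(\lambda^i_1,\ldots,\lambda^i_p)$ is nonconstant. Apply Lemma
\ref{lem:span} to these truncated spectra for all
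$i \in \{0,\ldots,m\} \setminus J$. We obtain $B_i$ and $z_i > 0$ with
$\sum_{i \notin J} z_i B_i = \sigma I$. Taking traces,
\[
\sigma = \sum_{i \notin J} z_i \, \frac{\lambda^i_1 + \cdots + \lambda^i_p}{p}
< \sum_{i \notin J} z_i \lambda^i_p.
\]
For $i \notin J$, set
$A_i := B_i \oplus \Diag(\lambda^i_{p+1},\ldots,\lambda^i_n)$. The matrix
$N' := \sum_{i \notin J} z_i A_i - \sigma I$ vanishes on $U$, and the
last inequality shows that it is positive definite on $U^\perp$.

Choose $\epsilon > 0$ with $\epsilon \sigma < 1$. Then
\[
N + \epsilon N' = \sum_{i \in J} y_i A_i + \sum_{i \notin J} \epsilon z_i A_i
+ (1 - \epsilon \sigma) A_{m+1}
\]
is positive semidefinite with kernel exactly $U$, and all $m+2$ weights
are positive. The compressions to $U$ span $\SSS^p$, and
$t + p \le m+1$. Lemma \ref{lem:instance} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{the:main}
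Let $p := \min\{h,\nu\}$. If $\mu_i = 1$ for all $i = 0,\ldots,m$, or
more generally if $\mu_i \le \max\{1,p-1\}$ for all these $i$, then
$R(\Lambda) = 1 + p$. For rational $\Lambda$ satisfying this hypothesis,
$R(\Lambda)$ is computable in polynomial time.
\end{theorem}

\begin{proof}
Proposition \ref{pro:upper} gives the upper bound and settles $p=0$. If
$p=1$, then $\Lambda$ is not convex, $m \ge 1$, and $d \le \mu_0 = 1$.
Theorem \ref{the:exact} then gives $R(\Lambda) \ge 2$. If $p \ge 2$,
then $m+1 \ge p(p+3)/2$ and Proposition \ref{pro:lower} applies. The
last claim follows from Theorem \ref{the:lp}.
\end{proof}

For an example, take $n=2$, $m \ge 4$, and $\lambda^i = (c_i-1, c_i+1)$.
By Lemma \ref{lem:core}, $h=2$ if and only if a nonnegative combination
of two of the matrices can equal $-I$. Their traceless parts have equal
norms and must cancel, so the two weights are equal. Hence $h = 2$ if
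and only if $c_i + c_j < 0$ for some $i \ne j$. Theorem \ref{the:main}
gives $R(\Lambda) = 3$ in that case, $R(\Lambda) = 1$ if all
$c_i \ge 1$, and $R(\Lambda) = 2$ otherwise. Now let $c_0 = -1/2$ and
$c_1 = \cdots = c_m = c \in (0,1)$. The worst-case rank drops from 3 to
2 at $c = 1/2$, although no eigenvalue and no partial sum changes sign.
So $h$ carries information that the inertias and the numbers
$\kappa(\lambda^i)$ do not.

Some hypothesis on the multiplicities is needed in Theorem
\ref{the:main}. If every spectrum is $(-1,\ldots,-1)$, then $h = n$, but
$R(\Lambda) \le 2$ for all $m$ by Theorem \ref{the:exact}.

\subsection{Arbitrarily many constraints}

When spectra may be repeated freely, the hypothesis on multiplicities
can be dropped, and the first bound of Proposition \ref{pro:kappa} gives
the exact answer.

\begin{theorem} \label{the:list}
Let ${\cal L}$ be a set of spectra in $\RR^n$ with at least one
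nonconstant member. The maximum of $R(\Lambda)$ over all $m$ and all
$\Lambda \in {\cal L}^{m+1}$ equals
$1 + \max_{\lambda \in {\cal L}} \kappa(\lambda)$.
\end{theorem}

\begin{proof}
Let $\alpha \in {\cal L}$ maximize $\kappa$, and put
$p := \kappa(\alpha)$. Propositions \ref{pro:upper} and \ref{pro:kappa}
give the upper bound and settle $p=0$. If $p=1$, take $n+1$ copies of
$\alpha$. Then $d \le n = m$, and Theorem \ref{the:exact} applies.

Suppose $p \ge 2$, let $\beta \in {\cal L}$ be nonconstant, and let $U$
be the span of $e_1,\ldots,e_p$. We use three groups of matrices.

The first group consists of the $p$ diagonal matrices obtained from
$\Diag(\alpha)$ by cyclically shifting its first $p$ entries. Give each
the weight $1/|\alpha_1 + \cdots + \alpha_p|$. Adding $I$ to their
weighted sum gives a matrix $N \succeq 0$ that vanishes on $U$.

The second group consists of the diagonal matrices obtained from
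$\Diag(\beta)$ by all permutations that preserve $\{1,\ldots,p\}$. Let
$N'$ be their average minus $\sigma' I$, where
$\sigma' := (\beta_1 + \cdots + \beta_p)/p$. Then $N'$ vanishes on $U$.
It is positive definite on $U^\perp$ because $\beta$ is nonconstant.

The third group consists of $p(p+1)/2$ block diagonal matrices with
spectrum $\beta$, whose blocks on $U$ have the nonconstant spectrum
$(\beta_1,\ldots,\beta_{p-1},\beta_n)$. Choose these blocks and positive
weights by Lemma \ref{lem:span}. Subtracting a suitable $\sigma'' I$
from the weighted sum gives a matrix $N''$ that vanishes on $U$.

For small $\epsilon > 0$, the matrix $N + \epsilon N' + \epsilon^2 N''$
is positive semidefinite with kernel $U$. All its weights are positive,
including the weight $1 - \epsilon\sigma' - \epsilon^2\sigma''$ of $I$.
The compressions to $U$ span $\SSS^p$, and the groups contain at least
$p + p(p+1)/2$ matrices. Lemma \ref{lem:instance} gives an instance with
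$r^* = p+1$.
\end{proof}

If every member of ${\cal L}$ is constant, then $d=n$, and Theorem
\ref{the:exact} already determines $R(\Lambda)$.

\section{Random Eigenvalues} \label{sec:random}

We close with the eigenvalue distribution considered in
\cite[Section 4]{BY}.

\begin{corollary} \label{cor:random}
Let $n \ge 24$ and $m \ge 1$, and fix a spectrum $\lambda^0$ with
$\mu_0 = 1$. Obtain $\lambda^1,\ldots,\lambda^m$ by sorting independent
standard Gaussian vectors. With probability at least $1 - n e^{-n/8}$,
\[
R(\Lambda) = 1 + \min\{n,\nu\}.
\]
\end{corollary}

\begin{proof}
Let $p := \min\{n,\nu\} \ge 1$, so that $m \ge p(p+3)/2 - 1 \ge p$.
Almost surely all $\mu_i$ equal 1. By Theorem \ref{the:main} and
Proposition \ref{pro:kappa}, it suffices to find $p$ indices with
$\kappa(\lambda^i) \ge p$. By Hoeffding's inequality, $s$ fair coin
tosses produce fewer than $s/4$ heads with probability at most
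$e^{-s/8}$.

If $p \le n/4$, then with probability at least $1 - p e^{-n/8}$ each of
$\lambda^1,\ldots,\lambda^p$ has at least $p$ negative entries. If
$p > n/4$, then $p \ge 7$, and so $m \ge 4p > n$. The random spectra
have negative sums independently with probability $1/2$, and a negative
sum means $\kappa(\lambda^i) = n$. This occurs for at least $m/4 \ge p$
indices with probability at least $1 - e^{-m/8} \ge 1 - e^{-n/8}$.
\end{proof}

The eigenvectors and linear terms in Corollary \ref{cor:random} are
chosen after the eigenvalues are drawn. The corollary is therefore
consistent with exactness results for fully random data, such as that of
\cite{WKgeo} for fixed $m$. It shows that, for these spectra, an
improved rank bound must use more than the eigenvalues, even when the
objective is strictly convex.

Two questions remain open. First, we have not determined $R(\Lambda)$
for every fixed nonconvex list with $d \le 0$ that violates the
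multiplicity hypothesis of Theorem \ref{the:main}. For such lists we
have $2 \le R(\Lambda) \le 1 + \min\{h,\nu\}$, together with the lower
bounds of Proposition \ref{pro:lower}. Second, the ball is active in all
of our examples. It would be interesting to know the worst-case rank
when there is no ball and boundedness comes only from a positive
definite combination of the constraints.

\end{document}
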